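# Deterministic Feasibility Methods for Nonsmooth Convex Optimization with Õ(m/ε + 1/ε²) Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function under $m$ convex inequality constraints over a simple bounded set in $\mathbb R^n$. All functions are Lipschitz, may be nonsmooth, and are accessed one at a time through values and subgradients. To our knowledge, the best dimension-free bound for deterministic methods has been $O(m/\epsilon^2)$ evaluations for accuracy $\epsilon$. We give a deterministic method that visits the constraints in a fixed cyclic order, stores $O(m)$ vectors, and needs $\tilde O(m/\epsilon+1/\epsilon^2)$ evaluations. It requires no constraint qualification. The same scheme minimizes an average of $m$ Lipschitz convex functions with $O(m/\epsilon+1/\epsilon^2)$ subgradients, which is optimal for deterministic methods in high dimension. We also prove that every deterministic method needs $\Omega(m\min\{1/\epsilon,\,n/\ln(mn)\})$ evaluations, even when $m$ is much larger than $n$. Together with classical bounds, these results identify the deterministic complexity of the constrained problem as $\min\{m/\epsilon+1/\epsilon^2,\ mn\}$ up to logarithmic factors, except in the range $m<1/\epsilon<n<1/\epsilon^2$.

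## 1. Introduction

This paper concerns the convex program

$$
\min f(x)\quad\text{subject to } x\in X\cap Y,\qquad X:=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i=1,\dots,m\}.\tag{P}
$$

Projection on $Y$ is cheap. The functions $f,g_1,\dots,g_m$ are known only through their values and subgradients. When every data point or scenario contributes a constraint, as in margin classification and robust design, evaluating constraints is the dominant cost.

Randomized feasibility methods address this cost by sampling constraints. We ask how much of the cost can be avoided without randomness. It turns out that a deterministic method can solve (P) in about $1/\epsilon$ sweeps through the constraints instead of $1/\epsilon^2$, even though none of the functions is smooth.

**Related Works:** Random Polyak steps for constraints were developed by Polyak (2001) and Nedić (2011). Our starting point is Chakraborty and Nedić (2026), who combine them with adaptive step sizes. Their guarantee for nonsmooth objectives uses $\tilde O(c/\epsilon^2)$ constraint samples, where $c$ is a regularity constant. For uniform sampling under a global error bound with constant $\gamma$, they take $c=m\gamma^2$. The constant can be smaller for redundant constraints, but this general bound still contains the product $m/\epsilon^2$.

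The same product is the cost of the deterministic switching subgradient method (Polyak, 1967). Pang (2015) studies variants with cyclic feasibility updates. The center-of-gravity method needs $O(mn\ln(1/\epsilon))$ evaluations (Nemirovski and Yudin, 1983). The faster dimension-free deterministic methods that we know of require smoothness or proximal oracles (Nesterov, 2005; Woodworth and Srebro, 2016; Zhang and Lan, 2022). Decentralized sliding (Lan et al., 2020) uses $O(1/\epsilon)$ rounds, but it still evaluates each function on the order of $1/\epsilon^2$ times.

For randomized minimization of $\max_i g_i$, Carmon et al. (2021) and Asi et al. (2021) established the high-dimensional complexity $\tilde\Theta(m\epsilon^{-2/3}+\epsilon^{-2})$. Their upper bound extends to (P) by bisection on the objective value. Gladin et al. (2026) give another sampling method for this problem.

For an average of $m$ nonsmooth functions, the cyclic incremental subgradient method has the bound $O(m/\epsilon^2)$ (Nedić and Bertsekas, 2001). Woodworth and Srebro (2016) proved that deterministic methods need $\Omega(m/\epsilon)$ oracle calls, and matched this using proximal oracles. Their lower bound uses dimension of order $m/\epsilon$, so it does not apply when there are more functions than variables.

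**Contributions:** All results are for convex Lipschitz functions, normalized as in Section 2.

1. We solve (P) deterministically with $\tilde O(m/\epsilon+1/\epsilon^2)$ evaluations (Theorem 4.3).
2. Under a global error bound, we halve the largest constraint violation with $O(m\gamma\ln(2m)+\gamma^2)$ evaluations, without knowing $\gamma$ (Corollary 4.4).
3. We minimize an average of $m$ functions with $O(m/\epsilon+1/\epsilon^2)$ subgradients taken in cyclic order (Theorem 4.5). For $m\le1/\epsilon$ this is the rate of the stochastic subgradient method.
4. We prove the deterministic lower bound $\Omega(m\min\{1/\epsilon,n/\ln(mn)\})$ (Theorem 5.1 and Corollary 5.2). In particular, for $\epsilon\le 1/n$, the center-of-gravity method with a full scan at every step is optimal among deterministic methods up to logarithms.

| Evaluations, up to logarithms | Earlier bound | This paper |
|---|---|---|
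| (P), deterministic | $m/\epsilon^2$ | $m/\epsilon+1/\epsilon^2$ |
| Finite sum, deterministic | $m/\epsilon^2$ | $m/\epsilon+1/\epsilon^2$ |
| Dimension sufficient for the lower bound $m/\epsilon$ | $m/\epsilon$ | $1/\epsilon$ |

We do not improve the randomized bound of Asi et al. (2021). Comparing the two bounds shows what randomization gains for (P) in high dimension. Up to logarithms, it gains nothing when $m\le1/\epsilon$, and a factor of exactly $\epsilon^{-1/3}$ when $m\ge\epsilon^{-4/3}$.

**Flow of the paper:** Section 2 fixes the assumptions. Section 3 treats a single constraint. Section 4 couples the constraints and gives the upper bounds, and Section 5 gives the lower bound. Section 6 lists what remains open. All proofs are in the appendices.

**Notation:** Norms on $\mathbb R^n$ are Euclidean, $\Pi_Y$ is the projection on $Y$, and $t^+=\max\{t,0\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(mn/\epsilon)$; our dimension-free upper bounds do not involve $n$.

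A $p\times p$ matrix $G$ acts on a tuple $u=(u_1,\dots,u_p)$ of vectors by $(Gu)_i=\sum_jG_{ij}u_j$. We put $\langle u,w\rangle=\sum_i\langle u_i,w_i\rangle$ and $\|u\|_G^2=\langle u,Gu\rangle$. The all-ones vector is $\mathbf 1$, and $\mathbf 1x=(x,\dots,x)$.

## 2. Assumptions and Error Bounds

**Assumption 2.1.** Each $g_i$ is convex and 1-Lipschitz on $\mathbb R^n$. The set $Y$ is closed and convex, and it meets $X$.

**Assumption 2.2.** The function $f$ is convex and 1-Lipschitz on $\mathbb R^n$, and $Y$ lies in the unit ball around a known point $x_0$.

The unit constants are a normalization. For Lipschitz constant $M$ and radius $D$, replace $\epsilon$ by $\epsilon/(MD)$.

An *evaluation* returns the value and one subgradient of one function at one point of $\mathbb R^n$. Projections on $Y$ are not counted. Let $f^*$ be the optimal value of (P). An *$\epsilon$-solution* is a point $x\in Y$ with

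$$f(x)\le f^*+\epsilon\qquad\text{and}\qquad \max_i g_i(x)\le\epsilon .$$

Only Corollary 4.4 uses a regularity condition, namely the global error bound (Lewis and Pang, 1998)

$$
\operatorname{dist}(x,X\cap Y)\le\gamma\max_i g_i^+(x)\qquad\text{for all }x\in Y,\tag{1}
$$

where $\gamma\ge1$.

## 3. Certified Feasibility Update

The projection $y$ of a point $v$ on $\{g\le0\}$ satisfies $\langle v-y,y-z\rangle\ge0$ for every feasible $z$. Algorithm 1 returns a nearly feasible point for which this inner product is also at least proportional to the number of extra evaluations used.

For $\rho>0$, let $\ell_u$ denote the linearization of $\rho g^+$ at $u$. If $g(u)>0$, then $\ell_u(x)=\rho\,(g(u)+\langle s,x-u\rangle)$, where $s$ is the returned subgradient. Otherwise $\ell_u=0$.

> **Algorithm 1: Certified Feasibility Update**
>
> **Input:** a function $g$, a point $v$, a tolerance $\delta>0$.
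>
> 1. Evaluate $g$ at $v$. If $g(v)\le\delta$, return $y=v$.
> 2. For $\rho=\delta/2,\ \delta,\ 2\delta,\ 4\delta,\dots$:
>    - (a) Set $A=\ell_v$.
>    - (b) Set $u=v-\nabla A$, evaluate $g$ at $u$, and set $\Delta=\rho g^+(u)-A(u)$.
>    - (c) If $\Delta>\rho\delta/4$, replace $A$ by $A+\frac{\Delta}{4\rho^2}(\ell_u-A)$ and go to (b).
>    - (d) Set $u_\rho=u$. If $g(u_\rho)\le\delta$, go to Step 3.
> 3. If $\rho=\delta/2$, return $y=u_\rho$. Otherwise return $y=\theta u_\rho+(1-\theta)u_{\rho/2}$, where $\theta\in[0,1]$ solves $\theta g^+(u_\rho)+(1-\theta)g(u_{\rho/2})=\delta$.

**Lemma 3.1.** *Let $g$ be convex and 1-Lipschitz on $\mathbb R^n$.*

*(a) Any point $y$ returned by Algorithm 1 satisfies $g(y)\le\delta$.*

*(b) If $g(z)\le0$, then the algorithm stops, and its number $N$ of evaluations satisfies*

$$\langle v-y,\,y-z\rangle\ \ge\ \frac{\delta^2}{512}\,(N-1).$$

The inner loop is the conditional gradient method on the dual of a proximal problem (Bach, 2015), and its iteration bound follows the gap argument of Jaggi (2013). The doubling of $\rho$ and the final interpolation turn that bound into part (b). The proof is in Appendix B.

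## 4. Cyclic Sweeps with Consensus Correction

Suppose that in sweep $k$ constraint $i$ accepts a point $y_i^k$, meaning that $g_i(y_i^k)\le\delta$. By convexity it also accepts the average of these points over $k$. The difficulty is that different constraints have different averages. Algorithm 2 adds a linear correction after each sweep that pulls the averages together. The correction uses no evaluations.

Let $G$ be a symmetric positive definite $p\times p$ matrix, and let $L$ be the lower triangular matrix with $L+L^\top=G$.

> **Algorithm 2: Cyclic Sweeps with Consensus Correction**
>
> **Input:** $x_0$, $G$, and a local rule for each index $i$. Set $w^1=\mathbf 1x_0$.
>
> For $k=1,2,\dots$:
>
> 1. For $i=1,\dots,p$: set $v_i^k=w_i^k-\sum_{j<i}L_{ij}a_j^k$, obtain a step $a_i^k$ from the $i$-th local rule at $v_i^k$, and set $y_i^k=v_i^k-L_{ii}a_i^k$.
> 2. Find the tuple $b^k$ and the point $x_k$ satisfying
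> $$L^\top b^k=y^k-\mathbf 1x_k,\qquad \sum_ib_i^k=\sum_ia_i^k.\tag{2}$$
> 3. Set $w^{k+1}=w^k-Gb^k$.

System (2) has a unique solution. It gives

$$x_k=\frac{\mathbf 1^\top L^{-\top}y^k-\mathbf 1^\top a^k}{\mathbf 1^\top L^{-\top}\mathbf 1},$$

and $b^k$ follows by back substitution. The denominator is positive, since it equals $\frac12u^\top Gu$ for $u=L^{-\top}\mathbf 1$.

For $z\in\mathbb R^n$ and $T\ge1$, define

$$E_k(z)=\|w^k-\mathbf 1z\|_{G^{-1}}^2,\qquad \bar x_T=\frac1T\sum_{k=1}^Tx_k,\qquad \bar y_{i,T}=\frac1T\sum_{k=1}^Ty_i^k .$$

**Lemma 4.1.** *For any local rules and any $z\in\mathbb R^n$:*

*(a) $E_{k+1}(z)=E_k(z)-2\sum_i\langle a_i^k,\,y_i^k-z\rangle$.*

*(b) For every $T$ there is a tuple $B$ such that $T(\bar y_{i,T}-\bar x_T)=(L^\top B)_i$ for all $i$, and $\|B\|_G\le\sqrt{E_1(z)}+\sqrt{E_{T+1}(z)}$.*

*(c) If $G\succeq\mathbf 1\mathbf 1^\top$, then $E_1(z)\le\|x_0-z\|^2$.*

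The proof is in Appendix C.1.

For $G=2I$ and proximal local rules, Algorithm 2 is Peaceman–Rachford splitting (Lions and Mercier, 1979) in the product space. Triangular sweeps and linear corrections also occur in He et al. (2012) and Malitsky and Tam (2023).

The gain here comes from the choice of $G$. With $G=2I$ the initial energy $E_1$ grows linearly in $m$, which leads back to $m/\epsilon^2$ evaluations. We choose matrices with bounded diagonal for which $E_1$ is independent of $m$ and $L^\top B$ is still small.

### 4.1 Functional Constraints

Let $d=\max\{1,\lceil\log_2m\rceil\}$ and $p=2^d$. Pad the constraints with zero functions, which cost no evaluations. Let $\mathcal D$ be the family of dyadic subintervals of $\{1,\dots,p\}$ of lengths $1,2,\dots,p/2$, and let $\mathbf 1_I$ be the indicator vector of $I$. Take

$$G=\mathbf 1\mathbf 1^\top+\frac1d\sum_{I\in\mathcal D}\mathbf 1_I\mathbf 1_I^\top.\tag{3}$$

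This matrix is positive definite, with $G_{ii}=2$ and $L_{ii}=1$.

The $i$-th local rule runs Algorithm 1 on $(g_i,v_i^k,\delta)$, obtains $y$, and sets $a_i^k=v_i^k-y$. Thus $y_i^k=y$. We stop at the first $T$ with

$$\max_i\|\bar y_{i,T}-\bar x_T\|\le\delta$$

and return $\bar x_T$. We call this procedure the *cyclic feasibility method*.

**Theorem 4.2.** *Let $g_1,\dots,g_m$ be convex and 1-Lipschitz on $\mathbb R^n$. Any output of the cyclic feasibility method satisfies $\max_ig_i(\bar x_T)\le2\delta$. If $X\neq\emptyset$ and $R=\operatorname{dist}(x_0,X)$, then the method stops within $1+5dR/\delta$ sweeps and uses at most*

$$m\Big(1+\frac{5dR}{\delta}\Big)+\frac{256R^2}{\delta^2}$$

*evaluations.*

The first term counts one evaluation per constraint per sweep. All further evaluations, over all constraints together, are charged to the decrease of the energy. The proof is in Appendix C.2.

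The method does not need to know $R$. It stores $O(m)$ vectors. With one running sum per dyadic interval, a sweep takes $O(md)$ vector operations outside Algorithm 1.

Bisection on the objective value now solves (P).

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\epsilon\le1$. A deterministic method finds an $\epsilon$-solution of (P) with*

$$O\left(\Big(\frac{m\ln(2\min\{m,1/\epsilon\})}{\epsilon}+\frac1{\epsilon^2}\Big)\ln\frac2\epsilon\right)$$

*evaluations.*

Under an error bound, restarting gives geometric decay of the infeasibility.

**Corollary 4.4.** *Let Assumption 2.1 and the error bound (1) hold. From any $x\in Y$, a deterministic method that does not use $\gamma$ finds $x'\in Y$ with*

$$\max_ig_i^+(x')\le\tfrac12\max_ig_i^+(x)$$

*using $O(m\gamma\ln(2m)+\gamma^2)$ evaluations.*

For comparison, Lemma 3.1 of Chakraborty and Nedić (2026), with $c=m\gamma^2$, uses on the order of $m\gamma^2$ random Polyak steps to halve the expected distance to $X\cap Y$. Theorem 4.3 and Corollary 4.4 are proved in Appendices C.3 and C.4.

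### 4.2 Finite-Sum Objective Function

Let $f=\frac1m\sum_{i=1}^mf_i$, with no constraints. Only the mean distance between the local averages and $\bar x_T$ matters now, and a simpler matrix removes the logarithm. Take $p=m$ and

$$G_{ij}=1+\frac{\min\{i,j\}}m.\tag{4}$$

The local rule is a single subgradient step, $a_i^k=\eta s_i^k$ with $s_i^k\in\partial f_i(v_i^k)$.

**Theorem 4.5.** *Let $f_1,\dots,f_m$ be convex and 1-Lipschitz on $\mathbb R^n$, and let $R>0$. Run Algorithm 2 for $T$ sweeps with the matrix (4) and $\eta=R/(2\max\{m,\sqrt{mT}\})$. Then every $z$ with $\|z-x_0\|\le R$ satisfies*

$$f(\bar x_T)-f(z)\le5R\max\Big\{\frac1T,\ \frac1{\sqrt{mT}}\Big\}.$$

*In particular, accuracy $\epsilon$ takes at most $m+5mR/\epsilon+25R^2/\epsilon^2$ evaluations.*

The proof is in Appendix C.5.

## 5. Lower Bound for Deterministic Methods

The next theorem allows arbitrary query points, an adaptive choice of constraints, and unlimited memory and computation. Put $\kappa=\lceil8\ln(2mn)\rceil$.

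**Theorem 5.1.** *Let $m\ge4$, and let $K\ge1$ be an integer with $K\kappa\le n$. Consider a deterministic method that makes at most $K\lfloor m/4\rfloor$ evaluations. There are nonnegative convex 1-Lipschitz functions $g_1,\dots,g_m$ on $\mathbb R^n$ with a common zero in the unit ball, and a subgradient oracle for them, such that the output $\hat x$ satisfies*

$$\frac1m\sum_{j=1}^mg_j(\hat x)\ge\frac1{4K}.$$

As in Woodworth and Srebro (2016), the instance is a chain of hidden directions, and each link goes to functions that were not queried in the corresponding round. Their proof makes each new direction orthogonal to all earlier queries. This is impossible when there are more queries than dimensions.

We use random directions and keep a ball of undecided points around the current end of the chain. This ball plays a role similar to the wall function of Bubeck et al. (2019). The main obstacle is that the method can correlate its choice of constraints with the revealed directions, so that the errors add up linearly. We prevent this by simulating the method for both signs of each direction, which makes the errors a martingale. The proof is in Appendix D.1.

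Let $Q(m,n,\epsilon)$ be the least worst-case number of evaluations with which a deterministic method finds an $\epsilon$-solution of (P) under Assumptions 2.1 and 2.2.

**Corollary 5.2.** *Let $m\ge4$ and $0<\epsilon\le1/8$.*

*(a) We have*

$$Q(m,n,\epsilon)=\Omega\Big(m\min\Big\{\frac1\epsilon,\frac n{\ln(mn)}\Big\}+\min\Big\{\frac1{\epsilon^2},n\Big\}\Big).$$

*(b) Unless $m<1/\epsilon<n<1/\epsilon^2$,*

$$Q(m,n,\epsilon)=\tilde\Theta\Big(\min\Big\{\frac m\epsilon+\frac1{\epsilon^2},\ mn\Big\}\Big).$$

*(c) Let $n\ge\max\{1/\epsilon^2,\kappa/\epsilon\}$. For averages of $m$ convex 1-Lipschitz functions with a minimizer in the unit ball, the deterministic complexity of reaching accuracy $\epsilon$ is $\Theta(m/\epsilon+1/\epsilon^2)$.*

## 6. Conclusion

A fixed cyclic order, with a linear correction after each sweep, reduces the deterministic cost of Lipschitz convex optimization with $m$ constraints from $m/\epsilon^2$ to $m/\epsilon+1/\epsilon^2$, up to logarithms. The term $m/\epsilon$ is unavoidable for deterministic methods already in dimension $\tilde O(1/\epsilon)$.

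Our bounds do not match in the range $m<1/\epsilon<n<1/\epsilon^2$. We also do not know whether the logarithms in Theorem 4.3 are necessary, or whether the same rates are possible with far fewer stored vectors. We have not tested the methods numerically.

## Appendix A. Some Auxiliary Results

### A.1 The two coupling matrices

The first lemma uses the dyadic decomposition familiar from the Rademacher–Menshov inequality and the binary tree mechanism (Dwork et al., 2010).

**Lemma A.1.** *For the matrix (3), every tuple $u$ and index $i$ satisfy $\|(L^\top u)_i\|\le\sqrt5\,d\,\|u\|_G$.*

*Proof.* Write $u(I)=\sum_{j\in I}u_j$. By (3),

$$\sum_{I\in\mathcal D}\|u(I)\|^2\le d\,\|u\|_G^2.$$

The set $\{j\mid j>i\}$ is a disjoint union of intervals $I_1,\dots,I_r\in\mathcal D$ with $r\le d$. These are the right siblings of the dyadic intervals that contain $i$ and are left children.

For $j\in I_h$, the dyadic intervals containing both $i$ and $j$ do not depend on $j$. Hence $G_{ji}$ equals a constant $c_h\in[1,2]$ on $I_h$, and

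$$(L^\top u)_i=u(\{i\})+\sum_{h=1}^rc_h\,u(I_h).$$

The Cauchy–Schwarz inequality gives $\|(L^\top u)_i\|^2\le(1+4d)\,d\,\|u\|_G^2\le5d^2\|u\|_G^2$. ∎

**Lemma A.2.** *The matrix (4) is positive definite and satisfies $G\succeq\mathbf 1\mathbf 1^\top$ and $0<L_{ii}\le1$. Every tuple $u$ satisfies $\sum_j\|(L^\top u)_j\|\le2m\|u\|_G$.*

*Proof.* Let $\sigma_j=\sum_{i\ge j}u_i$ and $\sigma_{m+1}=0$. Then

$$\|u\|_G^2=\|\sigma_1\|^2+\frac1m\sum_{j=1}^m\|\sigma_j\|^2,\qquad (L^\top u)_j=\Big(1+\frac jm\Big)\frac{\sigma_j+\sigma_{j+1}}2 .$$

The first identity gives the two claims about $G$, and $L_{ii}=(1+i/m)/2$. By the two identities and Cauchy–Schwarz,

$$\sum_j\|(L^\top u)_j\|\le2\sum_j\|\sigma_j\|\le2m\|u\|_G.\qquad∎$$

### A.2 A concentration inequality

Fix $K$ disjoint blocks of $\kappa$ coordinates in $\mathbb R^n$. Let $s_1,\dots,s_K$ be independent random vectors, where $s_t$ has independent uniform entries $\pm\kappa^{-1/2}$ on block $t$ and zeros elsewhere. These vectors are orthonormal.

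**Lemma A.3.** *Fix $0\le t<K$, and let $\xi\in\mathbb R^n$ be a function of $s_1,\dots,s_t$. For each $r>t$, let $c_r\in[-1,1]$ be a function of $s_1,\dots,s_r$ that is unchanged when $s_r$ is replaced by $-s_r$. Then*

$$\mathbb P\Big[\sum_{r>t}c_r\langle s_r,\xi\rangle>\frac{\|\xi\|}2\Big]\le e^{-\kappa/8}.$$

*Proof.* Condition on $s_1,\dots,s_t$. We may assume $\xi\ne0$. Let $\xi^{(r)}$ be the part of $\xi$ on block $r$, and let $\mathbb E_r$ denote expectation given $s_1,\dots,s_{r-1}$.

The variable $c_r\langle s_r,\xi\rangle$ is odd in $s_r$. Hence, for $\lambda>0$,

$$\mathbb E_r\,e^{\lambda c_r\langle s_r,\xi\rangle}=\mathbb E_r\cosh(\lambda c_r\langle s_r,\xi\rangle)\le\mathbb E_r\cosh(\lambda\langle s_r,\xi\rangle)\le e^{\lambda^2\|\xi^{(r)}\|^2/(2\kappa)}.$$

The last step uses the independence of the entries of $s_r$ and $\cosh x\le e^{x^2/2}$.

Iterating over $r$ bounds the moment generating function of the sum by $e^{\lambda^2\|\xi\|^2/(2\kappa)}$. Markov's inequality with $\lambda=\kappa/(2\|\xi\|)$ finishes the proof. ∎

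## Appendix B. Missing Proofs of Section 3

### B.1 Proof of Lemma 3.1

Part (a) follows from the stopping rules and the convexity of $g$. We prove part (b).

*Step 1: the inner loop.* Fix $\rho$. We claim that $A$ is always a convex combination of linearizations of $\rho g^+$ at points within distance $\rho$ of $v$. This holds initially.

Suppose it holds at some iteration. Then $\|\nabla A\|\le\rho$, so $u$ is within $\rho$ of $v$ and within $2\rho$ of every linearization point. Since $\rho g^+$ is convex and $\rho$-Lipschitz, we get $0\le\Delta\le4\rho^2$. The update is therefore a convex combination, which proves the claim. In particular, $A\le\rho g^+$.

Define

$$D(A)=\min_x\Big\{\tfrac12\|x-v\|^2+A(x)\Big\}=A(v)-\tfrac12\|\nabla A\|^2,$$

where the minimum is attained at $u=v-\nabla A$. Let $D^*=\min_x\{\frac12\|x-v\|^2+\rho g^+(x)\}$.

Index the inner iterations by $j=0,1,\dots$, and put $r_j=D^*-D(A_j)$. Then $r_j\ge0$ because $A_j\le\rho g^+$. Testing the definition of $D^*$ at the current point $u$ gives $r_j\le\Delta_j$.

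For $\beta\in[0,1]$, direct expansion gives

$$D(A+\beta(\ell_u-A))=D(A)+\beta\Delta-\tfrac{\beta^2}2\|\nabla\ell_u-\nabla A\|^2\ge D(A)+\beta\Delta-2\beta^2\rho^2.$$

With $\beta=\Delta/(4\rho^2)$, this yields

$$r_{j+1}\le r_j-\frac{\Delta_j^2}{8\rho^2}\le r_j-\frac{r_j^2}{8\rho^2}.\tag{5}$$

While the $r_j$ are positive, (5) implies $1/r_{j+1}\ge1/r_j+1/(8\rho^2)$. Thus $r_j\le8\rho^2/j$ for $j\ge1$.

Let $J=32\rho/\delta$, which is an integer. Suppose that $\Delta_j>\rho\delta/4$ for all $j<2J$. Summing the first inequality of (5) over $J\le j<2J$ gives

$$r_J>\frac{J\delta^2}{128}=\frac{8\rho^2}J,$$

a contradiction. The inner loop therefore uses at most $64\rho/\delta$ evaluations.

*Step 2: the certificate.* Let $q(x)=\langle v-x,x-z\rangle$. This function is concave and bounded above by $\|v-z\|^2/4$. When the inner loop ends, $A(z)\le\rho g^+(z)=0$, so

$$q(u_\rho)=A(u_\rho)-A(z)\ge\rho\,\big(g^+(u_\rho)-\delta/4\big).\tag{6}$$

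If $g(u_\rho)>\delta$, the right side exceeds $3\rho\delta/4$. Since $q$ is bounded above, the doubling of $\rho$ stops.

If the algorithm returns $y=v$ in its first step, then $N=1$ and there is nothing to prove. Otherwise, let $\rho$ be the final value. We show that $q(y)\ge\rho\delta/4$.

If $\rho=\delta/2$, then $g(u_\rho)\ge g(v)-\rho>\delta/2$, and (6) gives the claim. If $\rho>\delta/2$, then concavity and (6), applied for $\rho$ and for $\rho/2$, give

$$q(y)\ge\frac\rho2\Big(\theta g^+(u_\rho)+(1-\theta)g(u_{\rho/2})\Big)-\frac{\rho\delta}4=\frac{\rho\delta}4 .$$

Summing the bound of Step 1 over all values of $\rho$ gives $N-1\le128\rho/\delta$. Hence $q(y)\ge\delta^2(N-1)/512$. ∎

## Appendix C. Missing Proofs of Section 4

### C.1 Proof of Lemma 4.1

*Part (a).* Drop the index $k$ from the iterates. The sweep gives $w=y+La$. By (2),

$$\langle b,Gb\rangle=2\langle b,L^\top b\rangle=2\langle b,y-\mathbf 1x\rangle.$$

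Therefore

$$
\begin{aligned}
E_{k+1}(z)-E_k(z)&=-2\langle b,\,w-\mathbf 1z\rangle+\langle b,Gb\rangle\\
&=-2\langle L^\top b,\,a\rangle-2\Big\langle\sum_ib_i,\ x-z\Big\rangle\\
&=-2\langle y-\mathbf 1x,\,a\rangle-2\Big\langle\sum_ia_i,\ x-z\Big\rangle\\
&=-2\sum_i\langle a_i,\,y_i-z\rangle .
\end{aligned}
$$

The third line uses both equations in (2).

*Part (b).* Let $B=\sum_{k=1}^Tb^k$. Summing the first equation of (2) over $k$ gives the identity. Since $GB=w^1-w^{T+1}$, we have $\|B\|_G=\|w^1-w^{T+1}\|_{G^{-1}}$. The bound follows from the triangle inequality.

*Part (c).* Let $u=G^{-1}\mathbf 1$ and $\alpha=\mathbf 1^\top u$. Then $\alpha=u^\top Gu\ge(\mathbf 1^\top u)^2=\alpha^2$, so $\alpha\le1$. Finally, $E_1(z)=\alpha\|x_0-z\|^2$. ∎

### C.2 Proof of Theorem 4.2

Lemma 3.1(a) and convexity give $g_i(\bar y_{i,T})\le\delta$. The stopping rule and the Lipschitz property then give $g_i(\bar x_T)\le2\delta$.

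Now let $z=\Pi_X[x_0]$, and let $N_i^k$ be the number of evaluations of $g_i$ in sweep $k$. Padded indices have $a_i^k=0$. Lemmas 3.1(b) and 4.1(a) give

$$E_{k+1}(z)\le E_k(z)-\frac{\delta^2}{256}\sum_{i=1}^m(N_i^k-1).$$

By Lemma 4.1(c), $E_1(z)\le R^2$. Hence $E_k(z)\le R^2$ for all $k$, and

$$\sum_k\sum_{i=1}^m(N_i^k-1)\le\frac{256R^2}{\delta^2}.$$

Lemmas 4.1(b) and A.1 give

$$\|\bar y_{i,T}-\bar x_T\|\le\frac{2\sqrt5\,dR}T\le\frac{5dR}T\qquad\text{for all }i.$$

The method therefore stops at some $T\le1+5dR/\delta$. The total number of evaluations is $mT+\sum_{k,i}(N_i^k-1)$. ∎

### C.3 Proof of Theorem 4.3

Set $\delta=\epsilon/5$. For a level $\tau$, run the cyclic feasibility method from $x_0$ on the $m+2$ convex 1-Lipschitz functions

$$g_1,\ \dots,\ g_m,\quad f-\tau,\quad\operatorname{dist}(\cdot,Y).$$

Abort the run if it exceeds the bound of Theorem 4.2 for $m+2$ functions and $R=1$.

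If $\tau\ge f^*$, an optimal solution of (P) satisfies all these constraints and lies within distance 1 of $x_0$. An aborted run therefore proves that $\tau<f^*$.

A completed run gives $\bar x$ at which all $m+2$ functions are at most $2\delta$. The point $x=\Pi_Y[\bar x]$ then satisfies

$$\max_ig_i(x)\le4\delta,\qquad f(x)\le\tau+4\delta .$$

Start with $\tau_-=f(x_0)-1\le f^*$ and $\tau_+=f(x_0)+1\ge f^*$. The run at $\tau_+$ completes. Test the midpoint repeatedly, replacing $\tau_+$ after a completed run and $\tau_-$ after an aborted one. After $O(\ln(2/\epsilon))$ runs,

$$\tau_+\le\tau_-+\delta\le f^*+\delta.$$

The point obtained at level $\tau_+$ is then an $\epsilon$-solution. Each run costs $O(m\ln(2m)/\epsilon+1/\epsilon^2)$ evaluations, which proves the theorem when $m\le\lceil1/\epsilon\rceil$.

For larger $m$, split the constraints into $\lceil1/\epsilon\rceil$ groups of size at most $2m\epsilon$. Replace each group by its maximum, which is convex and 1-Lipschitz. A run now makes $O(\epsilon^{-2}\ln(2/\epsilon))$ evaluations of the new functions, and each costs at most $2m\epsilon$ original evaluations. This gives $O(m\ln(2/\epsilon)/\epsilon)$ per run, as required. ∎

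### C.4 Proof of Corollary 4.4

Compute $V=\max_ig_i^+(x)$ with $m$ evaluations. If $V=0$, return $x$.

Otherwise run the cyclic feasibility method from $x$ on $g_1,\dots,g_m$ and $\operatorname{dist}(\cdot,Y)$, with $\delta=V/8$. By (1), the distance from $x$ to the feasible set of this system is at most $8\gamma\delta$. Theorem 4.2 bounds the cost by $O(m\gamma\ln(2m)+\gamma^2)$. The projection $x'$ of the output on $Y$ satisfies $\max_ig_i(x')\le4\delta=V/2$. ∎

### C.5 Proof of Theorem 4.5

By Lemma A.2, $\|y_i^k-v_i^k\|\le\eta$. The subgradient inequality and the Lipschitz property give

$$\langle a_i^k,y_i^k-z\rangle\ge\eta\big(f_i(v_i^k)-f_i(z)\big)-\eta^2\ge\eta\big(f_i(y_i^k)-f_i(z)\big)-2\eta^2 .$$

Write $E=E_{T+1}(z)$. Lemma 4.1(a) and (c) yield

$$2\eta\sum_{k=1}^T\sum_{i=1}^m\big(f_i(y_i^k)-f_i(z)\big)\le R^2-E+4\eta^2mT.$$

By convexity, the Lipschitz property, and Lemmas 4.1(b) and A.2,

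$$\sum_{k,i}f_i(y_i^k)\ge T\sum_if_i(\bar y_{i,T})\ge mTf(\bar x_T)-2m\big(R+\sqrt E\big).$$

Combining these inequalities and using $4\eta m\sqrt E-E\le4\eta^2m^2$, we obtain

$$f(\bar x_T)-f(z)\le\frac{(R+2\eta m)^2}{2\eta mT}+2\eta .$$

The chosen step size satisfies $2\eta m\le R$. The first term is thus at most $4R\max\{1/T,1/\sqrt{mT}\}$, and the second is at most $R/\sqrt{mT}$.

For the evaluation count, take $T=\lceil\max\{5R/\epsilon,\ 25R^2/(m\epsilon^2)\}\rceil$. ∎

## Appendix D. Missing Proofs of Section 5

### D.1 Proof of Theorem 5.1

We construct functions with a common zero of norm $\sqrt K$ whose average at the output is at least $1/(4\sqrt K)$. The theorem follows by the change of scale $g\mapsto g(\sqrt K\,\cdot)/\sqrt K$.

Let $q=\lfloor m/4\rfloor$. By adding dummy queries, assume that the method makes exactly $Kq$ queries. Divide them into rounds $t=0,\dots,K-1$ of $q$ queries each. Take $s_1,\dots,s_K$ as in Appendix A.2, and define

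$$z_t=s_1+\dots+s_t,\qquad \mathcal B_t=\{\xi\mid\|\xi\|\le\tfrac12,\ \xi\text{ is supported on blocks }t+1,\dots,K\},$$

with $z_0=0$. The common zero will be $z_K$.

*Step 1: the answers.* For each $j$ we maintain two objects:

- a list $\mathcal L_j$ of affine functions, initially containing only the zero function;
- a finite set $\mathcal C_j$ of points, called anchors, initially empty.

A query of $g_j$ at $x$ in round $t$ is handled as follows.

1. Let $\pi$ be the projection of $x$ on $\operatorname{conv}(\mathcal C_j\cup(z_t+\mathcal B_t))$.
2. By a fixed rule, choose $\xi\in\mathcal B_t$ with $\pi\in\operatorname{conv}(\mathcal C_j\cup\{z_t+\xi\})$. Such a $\xi$ exists because $\mathcal B_t$ is convex. Add $z_t+\xi$ to $\mathcal C_j$.
3. If $x\ne\pi$, append $\ell(u)=\langle x-\pi,u-\pi\rangle/\|x-\pi\|$ to $\mathcal L_j$.
4. Return $\max_{\ell\in\mathcal L_j}\ell(x)$ and the gradient of the first function in the list that attains it.

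The returned value is at least $\|x-\pi\|$. A function appended in item 3 is 1-Lipschitz. By the projection property, it is nonpositive on $\mathcal C_j$ and on $z_t+\mathcal B_t$.

Everything up to the end of round $t$ is a function of $s_1,\dots,s_t$. In particular, the output $\hat x$ does not depend on $s_K$.

*Step 2: consistency.* Suppose that we later append to $\mathcal L_j$ a 1-Lipschitz affine function that is nonpositive on the current set $\mathcal C_j$. Anchors are never removed, so this function is nonpositive at the point $\pi$ of every earlier query $(j,x)$. Its value at $x$ is therefore at most $\|x-\pi\|$. Appending it changes neither the maximum at $x$ nor the first function attaining that maximum.

Consequently, as long as only such functions are appended, all answers are correct for the final function $g_j=\max_{\ell\in\mathcal L_j}\ell$, with the subgradient rule of item 4.

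*Step 3: the appended functions are likely to be nonpositive at $z_K$.* Let $\ell$ be appended in round $t$, and let $\zeta$ be the part of $\nabla\ell$ on blocks $t+1,\dots,K$. Since $\ell\le0$ on $z_t+\mathcal B_t$, we have $\ell(z_t)\le-\|\zeta\|/2$. Hence

$$\ell(z_K)\le-\frac{\|\zeta\|}2+\sum_{r>t}\langle s_r,\zeta\rangle .$$

Apply Lemma A.3 with $c_r=1$, taking $\zeta=0$ when nothing is appended. For each query, the probability that it appends a function with $\ell(z_K)>0$ is at most $e^{-\kappa/8}$.

*Step 4: the chain.* Let $\mathcal J_t$ be the set of indices queried in round $t$. For $t\ge1$, let $\mathcal J_t'$ be the set that would be queried in round $t$ if $s_t$ were replaced by $-s_t$. Put $\mathcal J'_0=\mathcal J_0$. Then $|\mathcal J_t\cup\mathcal J_t'|\le2q\le\lfloor m/2\rfloor$.

For $t<K$, set $\omega_{j,t}=1$ for the first $\lceil m/2\rceil$ indices $j$ outside this union, and set $\omega_{j,t}=0$ for all other $j$. Also set $\omega_{j,K}=0$. Each $\omega_{j,t}$ is a function of $s_1,\dots,s_t$ and is unchanged when $s_t$ is replaced by $-s_t$.

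With $\varphi_0\equiv1$ and $\varphi_t(x)=\langle s_t,x\rangle$ for $t\ge1$, define

$$h_j(x)=\sum_{t=0}^{K-1}\omega_{j,t}\big(\varphi_t(x)-\varphi_{t+1}(x)\big).$$

By orthonormality and telescoping,

$$h_j(z_t)=\omega_{j,t}\quad(0\le t\le K),\qquad \nabla h_j=\sum_{r=1}^K(\omega_{j,r}-\omega_{j,r-1})s_r,\tag{7}$$

$$\sum_{j=1}^mh_j(x)=\lceil m/2\rceil\big(1-\langle s_K,x\rangle\big).\tag{8}$$

In particular, $\|\nabla h_j\|\le\sqrt K$.

Consider the anchor $z_t+\xi$ created by a query of $g_j$ in round $t$. Since $j\in\mathcal J_t$, we have $\omega_{j,t}=0$, and (7) gives

$$h_j(z_t+\xi)=\sum_{r>t}(\omega_{j,r}-\omega_{j,r-1})\langle s_r,\xi\rangle .$$

Both $j$ and $\xi$ are functions of $s_1,\dots,s_t$. The coefficient of $\langle s_r,\xi\rangle$ lies in $[-1,1]$, is a function of $s_1,\dots,s_r$, and is even in $s_r$. Since $\|\xi\|\le1/2$, Lemma A.3 shows that $h_j(z_t+\xi)>1/4$ with probability at most $e^{-\kappa/8}$.

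*Step 5: fixing the instance.* Over all queries, the exceptional events of Steps 3 and 4 have total probability at most

$$2Kq\,e^{-\kappa/8}\le2\cdot\frac{mn}4\cdot\frac1{2mn}=\frac14 .$$

Since $s_K$ is symmetric and independent of $\hat x$, we have $\langle s_K,\hat x\rangle\le0$ with probability at least $1/2$. Fix an outcome for which this inequality holds and no exceptional event occurs.

For each $j$, append $(h_j-\frac14)/\sqrt K$ to $\mathcal L_j$. This function is 1-Lipschitz and nonpositive on $\mathcal C_j$, so by Step 2 all answers remain correct. It is negative at $z_K$ by (7).

The functions $g_j=\max_{\ell\in\mathcal L_j}\ell$ are therefore nonnegative, convex and 1-Lipschitz, and all vanish at $z_K$. On this instance the deterministic method makes the same queries and returns $\hat x$. By (8),

$$\frac1m\sum_jg_j(\hat x)\ge\frac1{\sqrt K}\Big(\frac12-\frac14\Big)=\frac1{4\sqrt K}.\qquad∎$$

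### D.2 Proof of Corollary 5.2

We use two classical results (Nemirovski and Yudin, 1983).

- **(F1)** Let $K\le n$. For every deterministic method making fewer than $K$ evaluations, there is a nonnegative convex 1-Lipschitz function that vanishes at a point of the unit ball and is at least $1/\sqrt K$ at the output. It has the form $(\max_{t\le K}\pm x_{i_t}+1/\sqrt K)^+$.
- **(F2)** Under Assumptions 2.1 and 2.2, the center-of-gravity method finds an $\epsilon$-solution in $O(n\ln(2/\epsilon))$ steps, each evaluating every function at most once.

*Part (a).* Take $f=0$, and let $Y$ be the unit ball. If $n\ge\kappa$, apply Theorem 5.1 with

$$K=\min\big\{\lceil1/(4\epsilon)\rceil-1,\ \lfloor n/\kappa\rfloor\big\}.$$

Then $1/(4K)>\epsilon$ and $K=\Omega(\min\{1/\epsilon,n/\kappa\})$. This gives the first term.

If $n<\kappa$, it suffices to show that $Q\ge m$. Answer every query as the zero function would. With fewer than $m$ evaluations, some constraint is never queried. Define that constraint as $(\frac12\pm x_1)^+$, with the sign chosen so that its value at the output is at least $1/2$.

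The second term follows from (F1) with $K=\min\{n,\lceil\epsilon^{-2}\rceil-1\}$ and all constraints equal.

*Part (b).* Theorem 4.3 and (F2) give the upper bound. Part (a) matches it up to logarithms in each of the three cases $n\le1/\epsilon$, $m\ge1/\epsilon$, and $n\ge1/\epsilon^2$.

*Part (c).* Theorem 4.5 gives the upper bound. The instances from Theorem 5.1 and (F1) consist of nonnegative functions with a common zero in the unit ball, and their average at the output exceeds $\epsilon$. Under the stated condition on $n$, the choices of $K$ in part (a) give the lower bounds $\Omega(m/\epsilon)$ and $\Omega(1/\epsilon^2)$. ∎
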